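\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\tmr}{\hat\tau_{\mathrm{MR}}}

\begin{document}

\title{\bf A Short Proof of the MR-OSCAR Risk Bound via Comparison with the Zero Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the risk bound of Pal, Huling and Asiaee for MR-OSCAR, an estimator of heterogeneous treatment effects that combines a randomized trial with observational data recorded on different covariates. The last stage of the estimator adds a fitted correction to a preliminary estimate, and our proof compares this correction with zero. No oracle estimator, oracle inequality or perturbation argument is needed, and the approximation error disappears from the bound. The bound in expectation is elementary. The exponential tail takes one rescaling and one use of Talagrand's inequality. The original statement leaves four regularity conditions implicit. We state them and show by example that the original inequality is false if any one is deleted.
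\end{abstract}

\section{Introduction}\label{sec:intro}

Randomized controlled trials (RCTs) identify conditional average treatment effects (CATEs), but seldom enroll enough participants to estimate them precisely. A large observational study (OS) can help by predicting outcomes, while identification is left to the trial. The R-OSCAR estimator of \citet{asiaee2023} corrects such predictions on the trial twice, first arm by arm and then at the level of the treatment contrast. \citet{karlsson2025} pursue the same goal with pseudo-outcomes built from the known randomization probabilities.

\citet{pal2026}, henceforth PHA, allow the two sources to record different covariates. Their estimator, MR-OSCAR, imputes the block that the trial lacks. Their main result (Theorem~2) bounds its risk by an approximation error, an imputation error and the complexities of the fitted classes. The proof introduces an oracle estimator trained on oracle pseudo-outcomes and bounds its risk by a cited oracle inequality. It passes to the actual estimator through a perturbation inequality, stated without proof, and a pseudo-outcome calculation taken from \citet{asiaee2023}. Two more steps handle the outcome models and the imputation map. \citet{calm2026} state an analogous bound for an embedding-based estimator. We know of no other proof for MR-OSCAR.

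In this paper we avoid the oracle estimator altogether. The right-hand side of the bound already pays for the whole error of the preliminary CATE estimate, so it is enough to show that the last calibration does little harm. This follows from a single property of the fitted correction: it fits at least as well as the zero function. The argument gives the bound without its approximation term and needs no convexity of the class or the penalty. The only results quoted are Talagrand's inequality and the contraction inequality, each used once and only for the tail bound.

The ingredients have clear precedents. Measuring a corrected predictor against the uncorrected one is familiar in hypothesis transfer learning \citep{kuzborskij2017}, and \citet{zhou2026} and \citet{kwon2026} choose between a fitted correction and zero by validation. Rescaling a minimizer to the boundary of a ball is a standard localization device \citep{vandegeer2002,mendelson2002,bartlett2005}. Our treatment of imputation is the Jensen--Lipschitz argument of PHA's Proposition~1, which we prove again directly for the estimated imputation map.

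One qualification is needed. Read literally, with no conditions beyond its five numbered assumptions, PHA's Theorem~2 is false. We prove it under four regularity conditions that make explicit what PHA's estimator and proof take for granted, and we show that none of the four can be deleted.

Section~\ref{sec:meth} describes the setting and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses them. All proofs are in the Supplement.

\section{Data borrowing under covariate mismatch}\label{sec:meth}

\subsection{Setup and causal assumptions}

The full covariate vector is $X=(U,Z,V)$. The trial records $X^r=(U,Z)$ and the OS records $(Z,V)$. Both record a treatment $A\in\{-1,1\}$ and an outcome $Y$. The $n^r$ trial units are i.i.d.\ and independent of the $n^o$ observational units.

We write $P$ or $\E_r$ for expectation over a fresh trial unit, with all fitted functions held fixed. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L_2(P)$, and $|\cdot|$ is the Euclidean norm. The symbols $\E$ and $\Pr$ refer to the data. As usual, outcomes and candidate functions are square integrable, minimizers exist, and suprema are measurable.

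Let $\pi_a(X^r)$ be the known probability of assignment to arm $a$. Let $\mu^s_a(x)$ be the mean of $Y$ given $X=x$ and $A=a$ in source $s\in\{r,o\}$, and put $m_a(X^r)=\E_r[Y\mid X^r,A=a]$. The target is $\tau^r(X^r)=\E_r[Y(1)-Y(-1)\mid X^r]$.

\begin{assumption}[Internal validity]\label{as:ident}
In the trial, $Y=Y(A)$, the potential outcomes are independent of $A$ given $X^r$, and $\pi_a\ge\rho>0$ for both arms.
\end{assumption}

\begin{assumption}[Transportability]\label{as:transport}
The law of $V$ given $(U,Z)$ in the trial is the law of $V$ given $Z$ in the OS.
\end{assumption}

\noindent Assumption~\ref{as:ident} gives $\tau^r=m_1-m_{-1}$.

\subsection{The MR-OSCAR estimator}

The \emph{first stage} fits an imputation map $\hat g\in\cG$ and outcome models $\hat\mu^o_a\in\cM_a$ on the OS, and discrepancies $\hat\delta_a\in\cD_a$ on the trial. These give calibrated arm means, a counterfactual mean outcome and a preliminary CATE:
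\[
\hat\mu_a(x^r)=\hat\mu^o_a(z,\hat g(z))+\hat\delta_a(x^r,\hat g(z)),
\qquad
\hat m=\sum_a\pi_{-a}\hat\mu_a,
\qquad
\tilde\tau=\hat\mu_1-\hat\mu_{-1}.
\]
The \emph{final stage} uses a set $I$ of $n\ge\kappa n^r$ trial units held out from the first stage, where $\kappa>0$ is fixed. Write $P_n$ for the average over $I$. With the pseudo-outcome $\psi=A(Y-\hat m)/\pi_A$ and the residual $W=\psi-\tilde\tau$, the estimator is
\begin{equation}\label{eq:est}
\tmr=\tilde\tau+\hat\delta,
\qquad
\hat\delta\in\arg\min_{d\in\cD}\bigl\{P_n(W-d)^2+\cP(d)\bigr\}.
\end{equation}

Under cross-fitting there are $K$ disjoint sets $I_k$ of this kind, each with its own first stage fitted outside $I_k$. One may average the $K$ estimators \eqref{eq:est}. One may also fit a single correction to the pooled residuals and add it to the average of the $K$ preliminary estimates. Our results cover both versions. Averages are weighted by $|I_k|$, and assumptions on a fitted function apply to each of its copies.

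\section{Theory}\label{sec:theory}

\subsection{Complexity measures, shift structure, and regularity conditions}

Let $\Rad_n(\cH)=\E\sup_{h\in\cH}n^{-1}\sum_{i\le n}\sigma_ih(X_i)$ be the Rademacher complexity of $\cH$, where the $\sigma_i$ are independent uniform signs and the expectation is over signs and sample. Let $g^\star\in\cG$ be the ideal imputation map, and put $r_{\mathrm{im}}=\|V-g^\star(Z)\|$. The remaining assumptions of PHA are as follows.

\begin{assumption}[Outcome shift]\label{as:shift}
The shift $\delta_a=\mu^r_a-\mu^o_a$ lies in a class of controlled complexity.
\end{assumption}

\begin{assumption}[Lipschitz dependence on $V$]\label{as:lip}
The functions $\mu^r_a$, $\mu^o_a$ and $\delta_a$ are $L$-Lipschitz in $v$.
\end{assumption}

\begin{assumption}[Estimation rates]\label{as:rates}
Each $\hat h$ among $\hat g$, $\hat\mu^o_a$, $\hat\delta_a$ and $\hat\delta$ is a possibly penalized empirical risk minimizer over its class $\cH$. It satisfies $\E\|\hat h-h^\star\|^2\le C_0\Rad_{n^s}^2(\cH)$, where $h^\star\in\cH$ is its target and $s$ is the source on which it is fitted.
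\end{assumption}

We take the targets and norms in Assumption~\ref{as:rates} as they are used in PHA's proof. The targets of $\hat\mu^o_a$ and $\hat\delta_a$ add up to $\mu^r_a$, and errors are measured under the trial law at the imputed covariates.\footnote{PHA state the rate for $\hat g$ under the OS law and then use it under the trial law. A bounded density ratio for $Z$ justifies this. They also evaluate the outcome fits first at $g^\star(Z)$ and move to $\hat g(Z)$ by treating the fits as Lipschitz in $v$. That route also gives \eqref{eq:rates}, with a larger constant.} The target $\delta^\star$ of $\hat\delta$ minimizes the criterion in \eqref{eq:est} with $P$ in place of $P_n$, with or without the penalty. Define
\begin{align*}
\varepsilon_1^2&=\|\hat g-g^\star\|^2+\sum_a\|\hat\mu_a-\mu^r_a(X^r,\hat g(Z))\|^2,
&\varepsilon_2&=\|\hat\delta-\delta^\star\|,\\
R_1^2&=\Rad^2_{n^o}(\cG)+\sum_a\bigl\{\Rad^2_{n^o}(\cM_a)+\Rad^2_{n^r}(\cD_a)\bigr\},
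&R_2&=\Rad_{n^r}(\cD).
\end{align*}
By $(x+y)^2\le2x^2+2y^2$, Assumption~\ref{as:rates} gives
\begin{equation}\label{eq:rates}
\E\varepsilon_1^2\le2C_0R_1^2,\qquad \E\varepsilon_2^2\le C_0R_2^2.
\end{equation}
Assumptions~\ref{as:transport} and~\ref{as:shift} play no further part.

Put $T=L^2r_{\mathrm{im}}^2+R_1^2+R_2^2$. PHA's Theorem~2 asserts that for every $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\begin{equation}\label{eq:pha}
\|\tmr-\tau^r\|^2\le\inf_{d\in\cD}\|d-\tau^r\|^2+CT+C\,\frac{\log(1/\gamma)}{n^r}.
\end{equation}
To state the regularity conditions, let $\cD(t)=\{\theta d: d\in\cD,\ 0\le\theta\le1,\ \|\theta d\|\le t\}$.

\begin{enumerate}
\item[(C1)] \emph{The zero correction is available:} $0\in\cD$, and $\cP(d)\ge\cP(0)$ for all $d\in\cD$.
\item[(C2)] \emph{The first-stage rates hold with high probability:} for all $u\ge1$,
\[\Pr\{\varepsilon_1^2>C_0(R_1^2+u/n^r)\}\le e^{-u}.\]
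\item[(C3)] \emph{Boundedness:} the trial outcome, the fits $\hat\mu_a$ and all $d\in\cD$ are bounded by $B$ in absolute value.
\item[(C4)] \emph{$R_2$ is a localized complexity:} $\Rad_{n^r}(\cD(t))\le C_0\,tR_2$ for all $t\ge R_2$.
\end{enumerate}

Each condition has a counterpart in PHA. Condition (C1) holds for their linear classes and LASSO penalties, including cross-validated ones. Their proof inserts the first-stage rates into a high-probability inequality as if those rates held surely, which is stronger than (C2). The results of \citet{bartlett2005} that they invoke concern bounded functions, as in (C3); \citet{calm2026} assume boundedness explicitly. Finally, (C4) is a precise form of the equivalence between Rademacher and localized complexities that PHA adopt in their Section~3.1. It holds, for instance, when $\cD$ consists of the $s$-sparse linear functions with $\|d\|\le1$, since then $\cD(t)=\min(t,1)\,\cD$.

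\subsection{Error bounds for MR-OSCAR}

\begin{theorem}[Risk bound for MR-OSCAR]\label{thm:main}
Under Assumptions~\ref{as:ident}--\ref{as:rates} and {\rm(C1)},
\begin{equation}\label{eq:mean}
\E\|\tmr-\tau^r\|^2\le CT.
\end{equation}
If {\rm(C2)--(C4)} also hold, then for every $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\begin{equation}\label{eq:tail}
\|\tmr-\tau^r\|^2\le CT+C\,\frac{\log(1/\gamma)}{n^r}.
\end{equation}
In particular, \eqref{eq:pha} holds. The constant $C$ depends only on $\rho$, $L$ and $C_0$ in \eqref{eq:mean}, and also on $B$, $\kappa$ and $K$ in \eqref{eq:tail}.
\end{theorem}

The proof uses $R_1$ and $R_2$ only as numbers satisfying \eqref{eq:rates}, (C2) and (C4). They may therefore be read as localized rates throughout. No tail bound is assumed for the final stage. If one is available, meaning that $(\varepsilon_2,R_2)$ satisfies the analogue of (C2), then (C3) and (C4) are not needed and Step~2 of the proof can be skipped.

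\paragraph{The two ingredients.}
The first ingredient bounds the error $b=\tau^r-\tilde\tau$ of the preliminary CATE.

\begin{proposition}[Error of the preliminary CATE]\label{prop:first}
Under Assumptions~\ref{as:ident} and~\ref{as:lip}, every realization of the first stage satisfies $\|b\|^2\le C_1(L^2r_{\mathrm{im}}^2+\varepsilon_1^2)$, where $C_1$ depends only on $\rho$ and $L$.
\end{proposition}

The second concerns the gain in squared loss from using a correction $h$ instead of zero,
\[
f_h=W^2-(W-h)^2=2Wh-h^2 .
\]

\begin{lemma}[Deviation on one ball]\label{lem:dev}
Let $P_n$ average over $n$ independent copies of a pair $(X^r,W)$ with $|W|\le M$. Let $\cH$ be a class of functions of $X^r$ with $|h|\le M$ and $\|h\|\le t$, and suppose $\Rad_n(\cH)\le tR$. If $u>0$ and $t\ge40M(R+\sqrt{u/n})$, then with probability at least $1-e^{-u}$,
\[
\sup_{h\in\cH}(P_n-P)f_h<t^2/2 .
\]
\end{lemma}

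\subsection{Necessity of the regularity conditions}

The conditions cannot be deleted even if one wants only the weaker inequality \eqref{eq:pha}. The next result is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}[No condition can be deleted]\label{prop:nec}
For each of {\rm(C1)--(C4)} there is a sequence of problems that satisfies Assumptions~\ref{as:ident}--\ref{as:rates} and the other three conditions with fixed constants, but for which no constant $C$ makes \eqref{eq:pha} valid.
\end{proposition}

\section{Discussion}\label{sec:disc}

The MR-OSCAR bound comes down to two facts: the preliminary CATE is accurate, and the final calibration does not spoil it. The proof of the second fact does not depend on how the arm means $\hat\mu_a$ were obtained. It therefore applies equally to first stages based on the shared covariates alone or on learned embeddings.

The proof also shows what the bound leaves out. Neither \eqref{eq:pha} nor \eqref{eq:tail} records any benefit from the final calibration, since both retain $L^2r_{\mathrm{im}}^2$ however large the trial is. To show that calibration repairs a poor imputation, one must compare $\hat\delta$ with a nonzero correction and assume that $\cD$ approximates $\tau^r-\tilde\tau$.

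\newpage
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\subsection*{Two standard inequalities}

\emph{Talagrand's inequality} \citep[Theorem~2.1 with $\alpha=1$]{bartlett2005}. Suppose every $f\in\cF$ takes values in $[-c,c]$ and has variance at most $v$. For an i.i.d.\ sample of size $n$ and any $u>0$, with probability at least $1-e^{-u}$,
\[
\sup_{f\in\cF}(P_n-P)f\le4\Rad_n(\cF)+\sqrt{\frac{2vu}{n}}+\frac{8cu}{3n}.
\]

\noindent\emph{Contraction} \citep[Lemma~26.9]{ssbd2014}. If $\varphi_1,\dots,\varphi_n$ are $\ell$-Lipschitz on an interval $J$ and $Q\subset J^n$, then
\[
\E_\sigma\sup_{q\in Q}\sum_i\sigma_i\varphi_i(q_i)\le\ell\,\E_\sigma\sup_{q\in Q}\sum_i\sigma_iq_i .
\]

\subsection*{Proof of the risk bound}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
Write $\widehat V=\hat g(Z)$. By the tower property, $m_a(X^r)=\E_r[\mu^r_a(X^r,V)\mid X^r,A=a]$. Jensen's inequality, Assumption~\ref{as:lip} and $\pi_a\ge\rho$ give
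\[
|\mu^r_a(X^r,\widehat V)-m_a(X^r)|^2
\le L^2\,\E_r\bigl[|V-\widehat V|^2\mid X^r,A=a\bigr]
\le\frac{L^2}{\rho}\,\E_r\bigl[|V-\widehat V|^2\mid X^r\bigr].
\]
Integrating and using the triangle inequality,
\[
\|b\|\le\sum_a\|\hat\mu_a-m_a\|
\le\sum_a\|\hat\mu_a-\mu^r_a(X^r,\widehat V)\|+\frac{2L}{\sqrt\rho}\bigl(r_{\mathrm{im}}+\|\hat g-g^\star\|\bigr).
\]
Squaring gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Since $|f_h|\le3M|h|$, we may take $c=3M^2$ and $v=9M^2t^2$ in Talagrand's inequality. The maps $y\mapsto2W_iy-y^2$ are $4M$-Lipschitz on $[-M,M]$, so contraction gives $\Rad_n(\{f_h:h\in\cH\})\le4MtR$. Hence, with probability at least $1-e^{-u}$, the supremum is at most
\[
16MtR+5Mt\sqrt{u/n}+8M^2u/n\le\Bigl(\frac{16}{40}+\frac{8}{1600}\Bigr)t^2<\frac{t^2}{2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider first a single split. Since $\hat m=\hat\mu_A-A\pi_A\tilde\tau$, the residual has the familiar inverse-probability-weighted form $W=A(Y-\hat\mu_A)/\pi_A$ \citep[cf.][]{kennedy2023}. Thus $\E_r[W\mid X^r]=\sum_aa(m_a-\hat\mu_a)=b$, and
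\begin{equation}\label{eq:gain}
Pf_h=2\langle b,h\rangle-\|h\|^2=\|b\|^2-\|h-b\|^2 .
\end{equation}
By (C1), both minimizers fit at least as well as zero:
\begin{equation}\label{eq:zero}
Pf_{\delta^\star}\ge0,\qquad P_nf_{\hat\delta}\ge0 .
\end{equation}

\paragraph{Step 1: The bound in expectation.}
By \eqref{eq:gain}, the first inequality in \eqref{eq:zero} says that $\|\delta^\star-b\|\le\|b\|$. Therefore
\[
\|\tmr-\tau^r\|=\|\hat\delta-b\|\le\varepsilon_2+\|b\| .
\]
Proposition~\ref{prop:first} and \eqref{eq:rates} now give \eqref{eq:mean}.

\paragraph{Step 2: The exponential tail.}
Fix $u\ge1$ and put $t^2=C_2(T+u/n^r)$. If the constant $C_2$ is large enough, each of the events
\begin{equation}\label{eq:events}
\|b\|\le t/4,\qquad\sup_{h\in\cD(t)}(P_n-P)f_h<t^2/2
\end{equation}
has probability at least $1-e^{-u}$. For the first, use Proposition~\ref{prop:first} and (C2). For the second, condition on the first stage and apply Lemma~\ref{lem:dev} with $M=2B/\rho$ and $R=C_0R_2/\kappa$. This $R$ is admissible by (C4), because $n\Rad_n(\cH)$ is nondecreasing in $n$ by Jensen's inequality.

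Suppose both events occur and $\|\hat\delta\|>t$. Put $h=t\hat\delta/\|\hat\delta\|\in\cD(t)$. The map $\theta\mapsto P_nf_{\theta\hat\delta}$ is concave, vanishes at $0$, and is nonnegative at $1$ by \eqref{eq:zero}. Hence $P_nf_h\ge0$. But \eqref{eq:gain} gives
\[
Pf_h\le2\|b\|t-t^2\le-t^2/2 ,
\]
which contradicts \eqref{eq:events}. So with probability at least $1-2e^{-u}$ we have $\|\hat\delta\|\le t$ and $\|b\|\le t/4$, and then $\|\tmr-\tau^r\|\le5t/4$.

\paragraph{Step 3: Cross-fitting and the confidence level.}
With $K$ folds, the events \eqref{eq:events} hold in all folds with probability at least $1-2Ke^{-u}$. For the averaged estimator, the conclusions of Steps 1 and 2 follow by convexity of the norm. For the pooled estimator, replace $b$, $Pf_h$ and $P_nf_h$ by their averages over the folds. Then \eqref{eq:gain} and \eqref{eq:zero} still hold, and \eqref{eq:events} and the bound on $\E\|b\|^2$ survive averaging. Both steps therefore apply as written.

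For $\gamma\le1/2$, take $u=\log(2K/\gamma)$, which lies between $1$ and $\log_2(4K)\log(1/\gamma)$. This gives \eqref{eq:tail}. For $\gamma>1/2$, \eqref{eq:tail} follows from \eqref{eq:mean} by Markov's inequality.
\end{proof}

\subsection*{Counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
In all four examples $Z$ and $V$ are constant, $\pi_a=1/2$, $n^r=n^o=2n$ with $n$ large, and there is one split with $|I|=n$. Unless stated otherwise, $U$ is constant, the two sources have the same law, there are no penalties, and each first-stage class contains only its target, so that $\varepsilon_1=R_1=0$. Assumptions~\ref{as:ident}--\ref{as:lip} hold, $r_{\mathrm{im}}=0$, and $\tau^r\in\cD$ in every example. Numbers stand for constant functions. In the first three examples $\Rad_{n^r}(\cD(t))\le tR_2$, so (C4) holds.

\emph{Without} (C1). Let $Y(1)=1$, $Y(-1)=0$ and $\cD=\{1,2\}$. Then $W=0$, so $\hat\delta=\delta^\star=1$ and the risk is always $1$. At $\gamma=1/2$ the right side of \eqref{eq:pha} is $O(1/n)$.

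\emph{Without} (C2). Let $\cD=\{0\}$. Let $Y=1$, except that the OS has $n$ treated units with outcomes $1+\xi_i$, where the $\xi_i$ are independent and uniform on $[-1,1]$. Fit $\hat\mu^o_1$ on these units over $\cM_1=\{0,1\}$ with penalty $\lambda|f|$. The fit is $0$ when $1+2\bar\xi<\lambda$. The probability of this event is continuous in $\lambda$, exponentially small at $\lambda=0$, and $1/2$ at $\lambda=1$. Choose $\lambda$ to make it $1/n$. Then $\E\varepsilon_1^2=1/n\asymp R_1^2$, so Assumption~\ref{as:rates} holds. The risk is $1$ with probability $1/n$, whereas at $\gamma=1/(2n)$ the right side of \eqref{eq:pha} is $O(n^{-1}\log n)$.

\emph{Without} (C3). Let $\cD=[-1,1]$. Let $Y(1)=Y(-1)$ equal $\pm n$ with probability $1/(2n^2)$ each, and $0$ otherwise. Then $\delta^\star=0$, and $\hat\delta$ is the sample mean of $W=2AY$ clipped to $[-1,1]$. So $\E\varepsilon_2^2\le4/n\asymp R_2^2$. With probability at least $1/(2n)$, exactly one outcome in $I$ is nonzero, and then the risk is $1$. At $\gamma=1/(4n)$ the right side of \eqref{eq:pha} is $O(n^{-1}\log n)$.

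\emph{Without} (C4). Let $U$ be uniform on $\{1,\dots,n\}$, and let $Y(1)=Y(-1)$ be uniform on $[-1,1]$ and independent of $U$. Let $\cD$ consist of $0$ and the indicators of all sets of $k=\lceil\sqrt n\rceil$ values of $U$, with penalty $\lambda\mathbf 1\{d\ne0\}$. Then $\delta^\star=0$. Monotonicity of $n\Rad_n$ gives $R_2\ge\Rad_1(\cD)/(2n)=1/(4n)$. Also $R_2\le k\,\E N/(2n)=O(n^{-1/2}\log n)$, where $N$ is the largest multiplicity among $2n$ draws of $U$.

The largest gain $G=\max_{d\in\cD}P_nf_d$ has no atom in $(0,\infty)$. Call a value of $U$ good if exactly one unit of $I$ takes it and that unit has $W>1/2$. Each value is good with probability at least $3/(8e)>1/8$. So with probability at least $1/16$ there are at least $n/16\ge k$ good values, and then $G>0$. We can therefore choose $\lambda>0$ with $\Pr(\hat\delta\ne0)=\Pr(G>\lambda)=n^{-2}$. Then $\E\varepsilon_2^2\le n^{-2}\le16R_2^2$. The risk is $k/n\ge n^{-1/2}$ with probability $n^{-2}$, whereas at $\gamma=1/(2n^2)$ the right side of \eqref{eq:pha} is $O(n^{-1}\log^2n)$.
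\end{proof}

\subsection*{The estimator without an offset}

PHA define MR-OSCAR by \eqref{eq:est}, but their proof describes it as the least-squares fit $\hat\tau$ of $\psi$ over $\cD$. For a single split and convex $\cD$, the same rescaling handles this estimator. Let $d_0$ be the projection of $\tau^r$ on $\cD$. Suppose that Assumption~\ref{as:ident} and (C3) hold, and that (C4) holds for $\cD-d_0$. Redefine $W=\psi-d_0$. For $h\in\cD-d_0$, the projection property gives
\[
-Pf_h=\|d_0+h-\tau^r\|^2-\|d_0-\tau^r\|^2\ge\|h\|^2 .
\]
Put $t^2=C\{R_2^2+\log(1/\gamma)/n^r\}$. If $-Pf_h>t^2$ at $h=\hat\tau-d_0$, shrink $h$ toward zero until $-Pf_h=t^2$. Then $\|h\|\le t$ and $P_nf_h\ge0$, so $(P_n-P)f_h\ge t^2$. By Lemma~\ref{lem:dev} with $M=3B/\rho$, this has probability at most $\gamma$ when $C$ is large enough. Thus $\hat\tau$ satisfies \eqref{eq:pha}, with coefficient one on the approximation error and with $R_2^2$ in place of $T$.

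\end{document}
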